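# Worst-Case Travel Time of Generalized Proportional Allocation Policies in Clearing Dynamical Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Proportional Allocation (GPA) is a decentralized control policy for dynamical flow networks that uses no information about the routing and yet gives up no throughput. We determine how much time it gives up when clearing a backlog. We assume constant routing, no further exogenous inflow, and at most $D$ links left in a trip in expectation. We first prove that the total travel time under GPA is at most $O(\sqrt{D\log 2D})$ times that of the best centralized control, plus an absolute constant times the free-flow time due to the switching overhead. The bound holds for all scheduling constraints, and its constants do not depend on the size, topology, or capacities of the network. We then show that the order $\sqrt{D\log D}$ is attained, for large backlogs, in networks with overlapping phases. When every phase is a single link, so that GPA is a form of processor sharing, we prove a lower bound of order $\sqrt{D/\log D}$.

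## I. Introduction

Road, data, and production networks are often run by controllers that see only their own queues. For such systems, Nilsson and Como [1] introduced the Generalized Proportional Allocation (GPA) policies. They proved that GPA keeps the queues bounded for constant demands in the interior of the stability region. In terms of throughput, then, nothing is lost by ignoring the rest of the network.

In this paper we ask what is lost in terms of time. Suppose that a network must clear a backlog, as in an evacuation or at the end of a rush hour, with constant routing and no further arrivals. How much longer do vehicles spend in the network under GPA than under a planner who knows everything?

Our main contribution is that the worst-case ratio, for large backlogs, is
$$\Theta\big(\sqrt{D\log D}\big),$$
where $D$ bounds the expected number of links that a vehicle has left to traverse. The upper bound holds for every network and initial state. The matching lower bound uses two very large junctions with overlapping phases. With one link per phase and nearly equal capacities, the ratio can still be of order $\sqrt{D/\log D}$.

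Informally, GPA can keep traffic bunched in a platoon that a planner would spread out. A platoon occupying $m$ consecutive links survives for about $m^2$ hops, while the planner needs only the time of about $m$ hops. This gives the square root. By shedding vehicles at a low flow rate, a platoon can survive $\log m$ times longer, which gives the logarithm.

Stability of proportional allocation under routing goes back to Bramson [2] and Massoulié [3], with extensions to switched networks in [4], [5]. These works, like [1], use entropy-like Lyapunov functions, and we borrow that tool. They do not compare the transient with an optimal one. To do so, we center the entropy at the time-averaged flow of the trajectory itself, rather than at an equilibrium, and use its dissipation to bound the length of the trajectory.

The closest comparisons with an optimum concern jobs with a single stage of service. Im, Kulkarni, and Munagala [6] proved that proportional fairness has a constant competitive ratio for total weighted completion time under arbitrary packing constraints. The constant was reduced to $27$ in [7] and to $4$ in [8]. In those models a job does not move from one queue to another. Our results show that no constant is possible once traffic is routed, and identify the order that replaces it. For packet routing, optimal centralized schedules have length of the order of congestion plus path length, while the elementary guarantee for greedy rules is their product [9]. We are not aware of an earlier bound for proportional allocation that is sublinear in the path length, or of a matching lower bound.

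Section II recalls the model. Section III records what an arbitrary control can achieve. Section IV proves the upper bound and Section V the lower bounds. Section VI lists open questions, and the Appendix contains the proofs of the lemmas.

### A. Notation

Inequalities and minima of vectors are entrywise, and $\mathbf 1$ is the all-one vector. For $x\ge0$ we write $|x|=\mathbf 1^Tx$. Logarithms are natural and $0\log0=0$. The derivative with respect to the second argument is $\partial_2$. The constants implied by $O(\cdot)$ and $\asymp$ are absolute.

## II. Dynamical flow network model

We use the model of [1]. The topology is a finite directed multigraph without self-loops, with node set $\mathcal V$ and link set $\mathcal E$. Links are called *cells*. Cell $i$ has capacity $c_i>0$ and enters node $k(i)$. The cells entering node $k$ form the set $\mathcal E_k$, and $C=\operatorname{diag}(c)$.

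Each node $k$ has a family of *phases*, which are subsets of $\mathcal E_k$ that can be served together. Every cell belongs to some phase. Let $P$ be the cell–phase incidence matrix. The control set and the stability region are
$$\mathcal U=\{u\ge0\mid \mathbf 1^Tu^{(k)}\le1\ \ \forall k\in\mathcal V\},\qquad \mathcal Z=\{z\mid 0\le z\le CPu\text{ for some }u\in\mathcal U\},$$
where $u^{(k)}$ lists the fractions of time given to the phases of node $k$.

A constant fraction $R_{ij}$ of the outflow of cell $i$ moves to cell $j$, with $R_{ij}=0$ unless $j$ leaves node $k(i)$. The exit fractions are $b=\mathbf 1-R\mathbf 1\ge0$. We assume that $R$ has spectral radius less than one.

A *solution* on a time interval starting at $0$ consists of an absolutely continuous volume $x(t)$, a measurable control $u(t)\in\mathcal U$, and a measurable outflow $z(t)$ such that, almost everywhere,
$$\dot x=-(I-R^T)z,\qquad x\ge0,\qquad 0\le z\le CPu,\qquad x^T(CPu-z)=0.\tag{1}$$
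Throughout, $x(0)\neq0$.

**Definition 1.** The routing matrix has *trip length at most $D$* if $(I-R)^{-1}\mathbf 1\le D\mathbf 1$.

Let $w(t)=(I-R^T)^{-1}x(t)$ be the vector of volumes that still have to pass through the cells. Then
$$\dot w=-z,\qquad x\le w,\qquad |x|=b^Tw,\qquad |w|\le D|x|.\tag{2}$$
In particular, $|x(t)|$ is nonincreasing.

**Definition 2.** The *total travel time* of a solution is $J=\int|x(t)|\,dt$, taken over its interval of definition. The *optimal travel time* $J^*$ is the infimum of $J$ over all solutions on $[0,\infty)$ with the same initial state.

Given overhead parameters $\xi_k>0$, the GPA policy is
$$\omega(x)=\operatorname*{argmax}_{\nu\in\mathcal U}H(x,\nu),\qquad H(x,\nu)=\sum_{i\in\mathcal E}x_i\log(CP\nu)_i+\sum_{k\in\mathcal V}\xi_k\log\big(1-\mathbf 1^T\nu^{(k)}\big).\tag{3}$$
A *GPA solution* is a solution with $u(t)\in\omega(x(t))$. Along it, $x_i>0$ implies $z_i=(CPu)_i>0$. We write $X_k=\sum_{i\in\mathcal E_k}x_i$ and define the *free-flow time*
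$$F=\tau^Tw(0),\qquad \tau_i=\xi_{k(i)}/c_i .\tag{4}$$
Multiplying $x(0)$ and $\xi$ by the same factor multiplies $J$, $J^*$, and $F$ by its square. Hence large backlogs are equivalent to small $\xi$, and $F/J^*\to0$ in that regime.

**Example 1 (Single-cell phases).** If every phase is a single cell, GPA gives $z_i=c_ix_i/(\xi_{k(i)}+X_{k(i)})$ [1, Lemma 1]. The closed loop is then a smooth differential equation. Since $x_i\ge\tau_iz_i$, its solution on $[0,\infty)$ has $J\ge F$. So a term of order $F$ is unavoidable in any upper bound.

**Example 2 (MaxPressure control).** Maximal stability alone does not bound $J/J^*$ in terms of $D$. Take one junction with single-cell phases and $R=0$, so that $D=1$. Let one cell have volume $2$ and capacity $n^{-2}$, and let $n$ other cells have unit volume and capacity. MaxPressure control [10], in the form of [1, Example 2], serves the longest queue. It therefore serves only the first cell until time $n^2$, and $J\ge n^3$. Serving that cell last shows that $J^*\le5n^2$.

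## III. Fundamental limitations

By (2), no control empties the network before
$$T^*=\min\{T\mid w(0)\in T\mathcal Z\}.$$
It is classical that this time can be achieved [11], [12]. We also need a version of the limitation for controls that clear only most of the traffic.

**Proposition 1.**

(i) *Some constant control empties the network at time $T^*$, and $J^*\le T^*|x(0)|/2$.*

(ii) *Let $\bar x$ be a solution on $[0,\theta]$. There is a set $\mathcal A\subseteq\mathcal E$ on which $w(0)$ is positive, such that the vector equal to $w(0)$ on $\mathcal A$ and to zero elsewhere lies in $2\theta\mathcal Z$. Moreover, every solution $x$ with $x(0)=\bar x(0)$ satisfies*
$$\sum_{i\notin\mathcal A}x_i(t)\le2|\bar x(\theta)|\qquad\text{for all }t.$$

*Proof.* (i) Take a constant $u$ with $CPu\ge w(0)/T^*$. Then (1) is a linear fluid network, which has a solution on $[0,\infty)$ [12, Ch. 7]. Let $d(t)=w(t)-(1-t/T^*)w(0)$ and $\bar d_i=\max_{[0,T^*]}d_i\ge0$. The entry $d_i$ does not increase while $x_i>0$, and $d_i\le(R^Td)_i$ when $x_i=0$. Hence $\bar d\le R^T\bar d$, so $\bar d=0$. By (2), $|x(t)|\le(1-t/T^*)|x(0)|$ on $[0,T^*]$.

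(ii) Let $\mathcal A=\{i\mid w_i(0)>2\bar w_i(\theta)\}$. For $i\in\mathcal A$ we have $w_i(0)\le2\int_0^\theta\bar z_i$. This gives the first claim, because $\mathcal Z$ is convex and closed under decreasing entries.

Next, put $v=\min(w(t),2\bar w(\theta))$. If $v_i=w_i(t)$, which holds for all $i\notin\mathcal A$, then $((I-R^T)v)_i\ge x_i(t)$. Otherwise $((I-R^T)v)_i\ge2\bar x_i(\theta)\ge0$. Summing over $i$ gives $\sum_{i\notin\mathcal A}x_i(t)\le b^Tv\le2|\bar x(\theta)|$. ∎

## IV. Generalized proportional allocation controls and travel time

In this section $R$ has trip length at most $D$, and
$$\Lambda=\sqrt{D(\log D+4)}\ge2 .$$

**Theorem 1.** *For every flow network, all overhead parameters $\xi_k>0$, and every initial state, every GPA solution of (1) satisfies*
$$J\le2^{12}\Lambda J^*+16F.\tag{5}$$

The constants have not been optimized. The proof uses two lemmas, proved in the Appendix. The first collects consequences of optimality in (3).

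**Lemma 1.** *Let $x\ge0$, $u\in\omega(x)$, and $\zeta=CPu$. Put $p_i=x_i/\zeta_i$ if $x_i>0$ and $p_i=0$ otherwise. For every node $k$ and every $v\in\mathcal Z$,*
$$1-\mathbf 1^Tu^{(k)}=\frac{\xi_k}{\xi_k+X_k},\qquad\sum_{i\in\mathcal E_k}p_iv_i\le\xi_k+X_k.\tag{6}$$
*If $x'>0$, $u'\in\omega(x')$, and $q_i=\zeta_i/(CPu')_i$, then*
$$\sum_{i:x_i>0}x_i\frac{(q_i-1)^2}{q_i}\le\sum_i(x_i-x_i')(q_i-1).\tag{7}$$
*On the open positive orthant, $\zeta$ is a single-valued and locally Lipschitz function of $x$.*

The second is a one-sided chain rule for $\Phi(x)=\max_{\nu\in\mathcal U}H(x,\nu)$. The gradient formula behind it appears in [1], [3], [4]. We need a version that allows flows to vanish.

**Lemma 2.** *Along every GPA solution, for $t_0<t_1$,*
$$\Phi(x(t_1))-\Phi(x(t_0))\le\int_{t_0}^{t_1}\sum_{i:z_i>0}\dot x_i\log z_i\,dt,\tag{8}$$
*and the integrand is bounded from above.*

The main step is a bound on the sum of the peak queues. A backlog that moved from cell to cell in one piece would make this sum as large as $D|x(0)|$.

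**Proposition 2.** *Every GPA solution on $[0,T]$ satisfies*
$$\sum_{i\in\mathcal E}\ \max_{T/2\le t\le T}x_i(t)\le2\Lambda|x(0)|.\tag{9}$$

*Proof.* Let $N=|x(0)|$ and $Z=\int_0^Tz\,dt$. Then
$$R^TZ-Z=x(T)-x(0),\qquad b^TZ=N-|x(T)|,\qquad|Z|\le DN .$$
A cell with $Z_i=0$ stays empty and receives no flow, so we discard it. For the other cells, $r_i=z_i/Z_i$ is a probability density on $[0,T]$. Define
$$U(t)=\Phi(x(t))-\sum_ix_i(t)\log\frac{Z_i}{T},\qquad W(t)=\sum_{i,j}Z_iR_{ij}\Big(\sqrt{r_i(t)}-\sqrt{r_j(t)}\Big)^2 .$$

We first bound $U$ at two times. The time average $\bar u$ of the control satisfies $CP\bar u\ge Z/T$. Using $\Phi\ge H(\cdot,\bar u)$, Jensen's inequality, and (6),
$$U(T)\ge\frac1T\int_0^T\sum_k\xi_k\log\frac{\xi_k}{\xi_k+X_k}\,dt\ge-N .$$
In the other direction, $\log a\le\log D+a/D$ gives, almost everywhere,
$$U\le\sum_ix_i\log(Tr_i)\le N\log D+\frac TD\sum_ix_ir_i .$$
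Since $\int_0^T\sum_ix_ir_i\,dt\le|w(0)|\le DN$, some $t_0\le T/2$ has $U(t_0)\le N(\log D+2)$.

Next we estimate the dissipation. For almost every $t$, $z_j=0$ implies $x_j=\dot x_j=0$, and hence $R_{ij}z_i=0$ for all $i$. By Lemma 2, $U(T)-U(t_0)$ is therefore at most the integral over $[t_0,T]$ of
$$\sum_{j:z_j>0}\dot x_j\log(Tr_j)=\sum_{i,j}Z_iR_{ij}\,r_i\log\frac{r_j}{r_i}-\sum_ib_iZ_i\,r_i\log(Tr_i),$$
where terms with a vanishing coefficient are zero. We use
$$r_i\log\frac{r_j}{r_i}\le r_j-r_i-(\sqrt{r_i}-\sqrt{r_j})^2,\qquad -r_i\log(Tr_i)\le\frac1T-r_i .$$
The integrand is then at most
$$-W+\sum_j\big(x_j(T)-x_j(0)\big)r_j+\frac{N-|x(T)|}{T}.$$
The last two terms together integrate to at most $N$. Thus
$$\int_{T/2}^TW\,dt\le U(t_0)-U(T)+N\le N(\log D+4).\tag{10}$$

Finally, we bound the length of the trajectory. We have
$$\dot x_j=\sum_iZ_iR_{ij}(r_i-r_j)+\big(x_j(T)-x_j(0)\big)r_j$$
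and $\int_0^T(\sqrt{r_i}+\sqrt{r_j})^2dt\le4$. The Cauchy–Schwarz inequality and (10) give
$$\int_{T/2}^T\sum_j|\dot x_j|\,dt\le\Big(4|Z|\int_{T/2}^TW\,dt\Big)^{1/2}+2N\le2(\Lambda+1)N .$$
Since $2\max_{[T/2,T]}x_j\le x_j(T/2)+x_j(T)+\int_{T/2}^T|\dot x_j|\,dt$, the left side of (9) is at most $(\Lambda+2)N\le2\Lambda N$. ∎

*Proof of Theorem 1.* Let $\bar x$ be any solution on $[0,\infty)$ with the same initial state and finite total travel time $\bar J$. For $h\ge0$, put $N_h=2^{-h}|x(0)|$, and let $\theta_h$ be the first time at which $|\bar x|=N_h/16$. Slicing the area under $|\bar x|$ horizontally gives
$$\sum_{h\ge0}N_h\theta_h\le32\bar J .$$

Call node $k$ *light* at time $t$ if $X_k(t)\le\xi_k$, and *heavy* otherwise. Let $\ell(t)$ be the total volume at light nodes. Taking $v$ in (6) to be $c_i$ times the $i$-th unit vector shows that $x_i=p_iz_i\le2\tau_iz_i$ at a light node. Hence $\int\ell\,dt\le2F$.

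Fix $h$, write $N=N_h$ and $\theta=\theta_h$, and let $\mathcal A$ be given by Proposition 1(ii). Let $I_h$ be the time interval on which $N/2<|x|\le N$. The cells outside $\mathcal A$ hold at most $N/8$. For $i\in\mathcal A$, the identity $x_i=p_iz_i$ and the arithmetic–geometric mean inequality give
$$x_i\le\frac{p_iw_i(0)}{32\theta}+8\theta\,\frac{x_iz_i}{w_i(0)} .$$
On $I_h$, by (6), the sum of $p_iw_i(0)$ over the cells of $\mathcal A$ at heavy nodes is at most $2\theta\cdot2N$. Therefore
$$\frac N2\le\frac N8+\ell(t)+\frac N8+8\theta\sum_{i\in\mathcal A}\frac{x_iz_i}{w_i(0)}\qquad\text{for almost every }t\in I_h .$$

Let $t_h$ be the left endpoint of $I_h$, and let $T$ be smaller than the length $|I_h|$. Integrate the last inequality over $[t_h+T/2,t_h+T]$. Use $\int z_i\,dt\le w_i(0)$, and apply Proposition 2 to the solution restarted at $t_h$. This gives $NT/8\le\int_{I_h}\ell\,dt+16\Lambda\theta N$. Hence
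$$N_h|I_h|\le8\int_{I_h}\ell\,dt+128\Lambda N_h\theta_h.\tag{11}$$
Summing over $h$ yields $J\le16F+2^{12}\Lambda\bar J$. It remains to take the infimum over $\bar x$. ∎

The same estimate gives an explicit decay rate.

**Corollary 1.** *Let $\bar\tau$ be the largest entry of $(I-R)^{-1}\tau$. Every GPA solution of (1) satisfies*
$$|x(t)|\le2^{\,1-t/(128\Lambda T^*+16\bar\tau)}\,|x(0)| .$$

*Proof.* Take $\bar x$ from Proposition 1(i), so that $\theta_h\le T^*$. Also $\int_{I_h}\ell\,dt\le2\tau^Tw(t_h)\le2\bar\tau N_h$. Then (11) gives $|I_h|\le128\Lambda T^*+16\bar\tau$. ∎

## V. Worst-case networks

In this section all nodes have the same overhead parameter $\xi$. The constructions depend on a large integer $m$, and asymptotic notation refers to $m\to\infty$.

### A. Overlapping phases

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $D$, there are a flow network with two nodes, a routing matrix with trip length at most $D$, an initial state, and a time $T$ such that, for all sufficiently small $\xi$, the GPA state trajectory on $[0,T]$ exists, is unique, and satisfies*
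$$J\ge\gamma\sqrt{D\log D}\;J^* .$$

We design the trajectory first and then find phases that make GPA follow it. The first condition below is the weak axiom of profit maximization from production theory [13], with the delays $y_i/v_i$ as prices.

**Lemma 3.** *Let $Q$ be a substochastic matrix with spectral radius less than one and $(I-Q)^{-1}\mathbf 1\le D\mathbf 1$. Let $y,v$ be continuous and entrywise positive on $[0,T]$, with $\dot y=-(I-Q^T)v$. Put $\hat w=(I-Q^T)^{-1}y(0)$. Suppose that, for some $T_0$ and all $t,t'\in[0,T]$,*
$$\sum_i\frac{y_i(t)}{v_i(t)}\,v_i(t')\le|y(t)|,\qquad\sum_i\frac{y_i(t)}{v_i(t)}\,\hat w_i\le T_0|y(t)|.\tag{12}$$
*Then there are a two-node flow network, a routing matrix with trip length at most $D$, and an initial state with $|x(0)|=2|y(0)|$ and $T^*\le2T_0$, such that the following holds. For all sufficiently small $\xi$, the GPA state trajectory on $[0,T]$ exists, is unique, and satisfies $|x(T)|\ge|y(T)|$.*

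The building block is a platoon of width $m$ moving along a line of cells. Let $\phi$ be the probability density proportional to $a^{16}(1-a)^{17}$ on $[0,1]$, extended by zero. Its asymmetry provides the concavity in Lemma 4(c) below. Put
$$\varphi(a)=\frac1m\phi\Big(\frac am\Big),\qquad f=\varphi+m^{-5},\qquad\bar\varphi(a)=m^{-8}+\int_{a-1}^a\varphi,\qquad p=\frac{\bar\varphi}{f}.$$

Consider cells $0,\dots,n$ in series, with the exit after cell $n$. When the platoon is at position $s\in[0,S]$, the volumes are
$$y_0(s)=m^{-5}(2S-s),\qquad y_i(s)=\bar\varphi(i-s),\quad1\le i\le n .$$
Mass is conserved if each cell $i\ge0$ has outflow $\dot s\,f(i-s)$. Define
$$K_n(s,s')=y_0(s)+\sum_{i=1}^np(i-s)f(i-s'),\qquad N_n(s)=K_n(s,s),\qquad\kappa_n(s)=\partial_2K_n(s,s).$$
At unit speed, $K_n$ is the first sum in (12). The volume of the line is $N_n$, and $N_n'(s)=-f(n-s)$.

**Lemma 4.** *There are an absolute constant $\gamma_0>0$ and a number $\kappa\asymp m^{-2}$, depending only on $m$, such that the following hold uniformly in $n,S\le m^{9/4}$ and $s,s'\in[0,S]$.*

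(a) *$K_n=O(1)$, $\partial_2^2K_n=O(m^{-2})$, $\kappa_n=O(m^{-1})$, $\kappa_n'=O(m^{-2})$, and $\sum_{i=1}^np(i-s)=O(m)$. If $s\ge n$, the last sum is at most $1$ and $K_n=O(m^{-2})$. If $s'\ge n$, then $\partial_2K_n=0$.*

(b) *If $|s'-s|\ge m/\log^2m$, then $K_n\le1-\gamma_0(\log m)^{-36}$. If $|s'-s|\ge2m$, then $K_n=O(m^{-2})$.*

(c) *If $s,s'\le n-m$ and $|s'-s|\le m/\log^2m$, then*
$$N_n=1+O(m^{-2}),\qquad\kappa_n=\kappa+o(m^{-3}),\qquad\kappa_n'=o(m^{-3}),$$
$$\partial_2K_n=o(m^{-1}),\qquad\partial_2^2K_n\le-\gamma_0m^{-3}.$$

Since $\kappa>0$, a single platoon can satisfy (12) only by slowing down at rate $\kappa$ per hop. We therefore use many platoons. A few at a time slow down sharply and leave, which lets the others keep their speed.

*Proof of Theorem 2.* Set
$$L=m^{1/4},\qquad\Delta=Lm,\qquad\alpha=\frac{\kappa}{\log L},\qquad S=\frac1\alpha\asymp m^2\log m .$$
Take disjoint lines $j=0,\dots,\lceil2S\rceil$, with $n_j=\lceil j+\Delta\rceil+5m$. Multiply the volumes and outflows of line $j$ by a weight $\mu_j$, where $\sum_{j\ge l}\mu_j=e^{-\alpha l}$ for every index $l$. Thus $\mu_j=(1-e^{-\alpha})e^{-\alpha j}$ for all lines but the last.

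Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\in[0,S]$, the speed and position of platoon $j$ are
$$\sigma_j(t)=L^{-\chi((t-j)/\Delta)},\qquad s_j(t)=\int_0^t\sigma_j .$$
The first sum in (12) is then
$$\Pi(t,t')=\sum_j\mu_j\frac{\sigma_j(t')}{\sigma_j(t)}K_{n_j}\big(s_j(t),s_j(t')\big).$$
Let $N(t)=\Pi(t,t)$ be the total volume, and put
$$G(t)=\partial_2\Pi(t,t)=\sum_j\mu_j\Big[(\log\sigma_j)'\,N_{n_j}(s_j)+\sigma_j\,\kappa_{n_j}(s_j)\Big],\qquad g(t)=\int_0^t\frac GN .$$

At time $t$ we classify the lines as follows. The last column holds for all $t'\in[0,S]$ with $|t'-t|\le2m$.

| Class | Range of $t-j$ | Total weight | At time $t'$ |
|---|---|---|---|
| fast | $(-\infty,-2m]$ | $e^{-\alpha t}+O(m^{-1})$ | $\sigma_j=1$, $s_j\le n_j-m$ |
| braking | $(-2m,\Delta+2m]$ | $O(\alpha\Delta)$ | $s_j\le n_j-m$ |
| slow | $(\Delta+2m,3L\Delta]$ | $O(\alpha L\Delta)=O(m^{-1/2})$ | $\sigma_j=1/L$ |
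| finished | $(3L\Delta,\infty)$ | at most $1$ | $\sigma_j=1/L$, $s_j\ge n_j$ |

The last line is always fast. By Lemma 4, $N(t)=e^{-\alpha t}+O(m^{-1/2})$, so $1/3\le N\le2$.

*Step 1: estimates on $g$.* We claim that
$$g'=O(m^{-7/4}),\qquad g''=o(m^{-3}),\qquad g=O(1).\tag{13}$$
The table and Lemma 4 give $G,N'=O(\kappa+\alpha L)=O(m^{-7/4})$, which proves the first estimate. Next,
$$G'=\sum_j\mu_j\Big[(\log\sigma_j)''N_{n_j}+\sigma_j'\,(N_{n_j}'+\kappa_{n_j})+\sigma_j^2\kappa_{n_j}'\Big].$$
The first two terms occur only for braking lines and total $O(\kappa/\Delta)=o(m^{-3})$. The third term totals $o(m^{-3})$ over the fast and braking lines and vanishes for finished lines. Over the slow lines it totals
$$O(\alpha L\Delta\cdot L^{-2}m^{-2})=O(\alpha/m)=o(m^{-3}).$$
Since $GN'=O(m^{-7/2})$, the second estimate follows.

For the third estimate, the terms $\mu_j\sigma_j\kappa_{n_j}$ of the fast and braking lines sum to $\kappa e^{-\alpha t}+O(\kappa m^{-1/2})$. For $t\ge\Delta$, a Riemann sum for $\int\chi'=1$ gives
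$$\sum_j\mu_j(\log\sigma_j)'N_{n_j}=-\frac{\log L}{\Delta}\sum_j\mu_j\,\chi'\Big(\frac{t-j}\Delta\Big)N_{n_j}=-\kappa e^{-\alpha t}+O(\kappa m^{-1/2}).$$
The main terms cancel. For $t<\Delta$ both sums are $O(\kappa)$. These terms therefore contribute $O(\kappa Sm^{-1/2}+\kappa\Delta)=o(1)$ to $\int_0^S|G|\,dt$.

While line $j$ is slow, $s_j\ge j$. So its contribution during that period is at most
$$\mu_j\int_j^{\min(n_j,S)}|\kappa_{n_j}(s)|\,ds=\mu_j\,O(\kappa\Delta+m\cdot m^{-1})=O(\mu_j).$$
The weights sum to one, and (13) follows.

*Step 2: comparison of two times.* We claim that
$$\Pi(t,t')\le N(t)\,e^{g(t')-g(t)}\qquad\text{for all }t,t'\in[0,S].\tag{14}$$

First let $|t'-t|\le m/\log^2m$. Line $j$ contributes to $\partial_2^2\Pi$ the amount
$$\frac{\mu_j}{\sigma_j(t)}\Big[\sigma_j''K_{n_j}+3\sigma_j\sigma_j'\,\partial_2K_{n_j}+\sigma_j^3\,\partial_2^2K_{n_j}\Big],$$
where the speeds in the bracket are evaluated at $t'$. Here $\sigma_j(t')/\sigma_j(t)=O(1)$. By Lemma 4:

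- the fast lines contribute at most $-\gamma_0m^{-3}/3$;
- the braking lines contribute at most $O(\kappa\log L/\Delta)+o(\kappa/m)=o(m^{-3})$, their third term being negative;
- the slow lines contribute $O(\alpha/m)=o(m^{-3})$;
- the finished lines contribute nothing.

Hence $\partial_2^2\Pi\le-\gamma_0m^{-3}/4$. By (13), the right side of (14) has second derivative $o(m^{-3})$ in $t'$. The two sides agree to first order at $t'=t$, so (14) holds in this range.

Now let $|t'-t|\ge m/\log^2m$. All speed ratios are at most $L$, so the lines that are not fast contribute $O(m^{-1/4})$ to $\Pi$. A fast line has $\sigma_j(t')\le\sigma_j(t)$ and $|s_j(t')-s_j(t)|\ge\min(|t'-t|,2m)$.

If $|t'-t|\le2m$, Lemma 4(b) gives
$$\Pi\le N(t)\big(1-\gamma_0(\log m)^{-36}\big)+O(m^{-1/4}),$$
whereas $g(t')-g(t)=O(m^{-3/4})$. If $|t'-t|\ge2m$, it gives $\Pi=O(m^{-1/4})$, whereas the right side of (14) is bounded away from zero. This proves (14).

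*Step 3: change of time.* Run the same volumes in the new time $\int_0^te^{g}$. This multiplies all outflows by $e^{-g}$ and gives a horizon $T\asymp S$. Inequality (14) becomes the first condition in (12).

On line $j$, the vector $\hat w$ equals $2\mu_jm^{-5}S$ at cell $0$ and is at most $2\mu_j$ elsewhere. The second sum in (12) is therefore at most
$$e^{g}\sum_j\frac{\mu_j}{\sigma_j}\Big(4m^{-5}S^2+2\sum_{i=1}^{n_j}p(i-s_j)\Big)=O\big(m+m^{-1/2}Lm+L\big)=O(m).$$
So the second condition holds with $T_0=O(m)$.

Lemma 3 now gives a network with trip length $O(m^2\log m)$ in which $J\ge T/3$. Proposition 1(i) gives $J^*\le4T_0$. Hence $J/J^*$ is at least a constant times $m\log m$. Given $D$, choose $m$ to be the integer part of a sufficiently small constant times $\sqrt{D/\log D}$. ∎

**Corollary 2.** *Let $\Gamma(D)$ be the supremum of $\limsup_{\xi\to0}\sup J/J^*$ over all flow networks, initial states, and routing matrices with trip length at most $D$, where the inner supremum is over GPA solutions of (1). Then $\Gamma(D)\asymp\sqrt{D\log D}$ as $D\to\infty$.*

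*Proof.* Combine Theorems 1 and 2, noting that $F\to0$ as $\xi\to0$. ∎

### B. Single-cell phases

The exponent $1/2$ does not depend on overlapping phases. It already occurs for the explicit controller of Example 1.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $D$, there are a flow network with single-cell phases and capacities in $[1,2]$, a single route through at most $D$ cells, and an initial state such that, for all sufficiently small $\xi$, the GPA solution on $[0,\infty)$ satisfies*
$$J\ge\gamma\sqrt{D/\log D}\;J^* .$$

Set
$$\eta=1/m,\qquad B=\lfloor10^{-4}m/\log m\rfloor,\qquad T=8mB,\qquad n=2T+2m,$$
and let $\xi\le m^{-5}$. The route is $0,1,\dots,n$, and one unit of traffic starts in cell $0$. A fictitious cell $n+1$ records the traffic that has left.

Section $h$ of the route consists of the cells with $16mh\le j<16m(h+1)$. In it, $c_j=1$ if $j\equiv h\pmod 2$, and $c_j=1+\eta$ otherwise. Node $h\ge-1$ serves the cells with
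$$j\equiv h\pmod2,\qquad16mh-8m\le j<16mh+24m .$$
Consecutive cells enter different nodes, so there are no self-loops. Each node has at most $16m$ cells, so $J^*\le8m$ by Proposition 1(i).

Under GPA, $x_j=p_jz_j$ with $p_j=(\xi+X_{k(j)})/c_j$. We shall show that almost all traffic stays in the window
$$\mathcal W(t)=\{j\mid|j-2t|\le m\}.$$
Let $A(t)$ be the total volume in the even cells among $0,\dots,n+1$, clipped to $[\eta,1-\eta]$. Let $V(t)$ be the total variation of $A$ on $[0,t]$. Put $a_j=A$ for even $j$ and $a_j=1-A$ for odd $j$.

**Lemma 5.** *Let $t^*\le T$, and suppose that the volume outside $\mathcal W(t)$, including cell $n+1$, is at most $m^{-5}$ for all $t\le t^*$. Then $V(t^*)\le23B$, and $|p_j(t)-a_j(t)|\le3\eta$ for all $t\le t^*$ and $j\in\mathcal W(t)$.*

*Proof of Theorem 3.* Let $\beta=40(\log m)/m$ and $\delta=3\eta+\beta$. Put $d_j(t)=\sum_{i<j}a_i(t)-t$. Then $|d_j-(j/2-t)|\le1/2$ and $|\dot d_j+1|\le\dot V$. Define
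$$\psi_j^\pm=\exp\big\{\beta(\pm d_j-\delta j-V-m/4)\big\},\qquad\Psi_j=\min(1,\psi_j^++\psi_j^-),\qquad E=\sum_{j=0}^{n+1}x_j\Psi_j .$$
We have $E(0)\le2m^{-10}$. Let $t^*\le T$ be the largest time such that $E\le m^{-5}$ and $V\le24B$ on $[0,t^*]$.

For large $m$, $\delta(n+1)+24B+1/2\le m/4$. Thus, on $[0,t^*]$, $\Psi_j=1$ for every $j\notin\mathcal W(t)$. The volume outside the window is therefore at most $E$, and Lemma 5 applies.

Almost everywhere, $\dot\psi_j^\pm\le\mp\beta\psi_j^\pm$. Also $\psi_{j+1}^\pm=\psi_j^\pm e^{\beta(\pm a_j-\delta)}$. For $j\in\mathcal W(t)$ it follows that
$$p_j\dot\psi_j^\pm+\psi_{j+1}^\pm-\psi_j^\pm\le\beta\psi_j^\pm\big(\pm(a_j-p_j)-\delta+\beta\big)\le0.\tag{15}$$
Since $\Psi_{n+1}=1$,
$$\dot E=\sum_{j=0}^nz_j\big(p_j\dot\Psi_j+\Psi_{j+1}-\Psi_j\big).$$
A term with $\Psi_j<1$ is nonpositive by (15). A term with $\Psi_j=1$ is nonpositive almost everywhere, because there $\dot\Psi_j=0$.

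Hence $E(t^*)\le2m^{-10}$ and $V(t^*)\le23B$. By continuity, $t^*=T$. In particular $|x(T)|\ge1/2$, so
$$J/J^*\ge\frac{T/2}{8m}=\frac B2\asymp\frac m{\log m}.$$
The route has $n+1\asymp m^2/\log m$ cells. Given $D$, take $m\asymp\sqrt{D\log D}$ with $n+1\le D$. ∎

## VI. Conclusion

When a large backlog is cleared under constant routing, the worst-case travel time of GPA exceeds the centralized optimum by a factor of order exactly $\sqrt{D\log D}$. The guarantee depends on the length of the trips and not on the size of the network.

For single-cell phases, a factor $\log D$ remains between Theorems 1 and 3. Both constructions revisit nodes that have many incoming cells, so a better bound may hold on acyclic topologies or for junctions of bounded size. Recovery from a disturbance under persistent exogenous inflow is not covered by our results.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $s_k=1-\mathbf 1^Tu^{(k)}>0$. The problem (3) separates over the nodes. Its first-order condition at node $k$ is
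$$\sum_{i\in\mathcal E_k}p_i(CP\nu)_i+\xi_k\frac{1-\mathbf 1^T\nu^{(k)}}{s_k}\le X_k+\xi_k\qquad\text{for all }\nu\in\mathcal U.\tag{16}$$
This gives the inequality in (6). Taking $\nu=(1\pm\epsilon)u$ gives the equality.

Now sum (16) over $k$, once for $x$ with $\nu=u'$ and once for $x'$ with $\nu=u$:
$$\sum_{i:x_i>0}x_i\Big(\frac1{q_i}-1\Big)+\sum_k\xi_k\Big(\frac{s_k'}{s_k}-1\Big)\le0,\qquad\sum_ix_i'(q_i-1)+\sum_k\xi_k\Big(\frac{s_k}{s_k'}-1\Big)\le0 .$$
Adding these and using $s_k/s_k'+s_k'/s_k\ge2$ gives (7). The second inequality also shows that $q_i\le(|x'|+|\xi|)/x_i'$. On compact subsets of the open orthant, (7) therefore bounds $\|q-\mathbf 1\|$ by a constant times $\|x-x'\|$. ∎

*Proof of Lemma 2.* Let $x^\epsilon=x+\epsilon\mathbf 1$, and let $\zeta^\epsilon$ be its GPA service vector. On the open orthant, $\Phi$ is finite and convex, hence locally Lipschitz, and $\log\zeta^\epsilon$ is a subgradient at $x^\epsilon$. Also, $\dot x_i=0$ almost everywhere on $\{x_i=0\}$. Hence
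$$\Phi(x^\epsilon(t_1))-\Phi(x^\epsilon(t_0))=\int_{t_0}^{t_1}\sum_{i:x_i>0}\dot x_i\log\zeta_i^\epsilon\,dt .$$

Apply (7) with $x'=x^\epsilon$. Its right side is $\epsilon(|\mathcal E|-\sum_iq_i)$. So whenever $x_i>0$, we have $z_i/|\mathcal E|\le\zeta_i^\epsilon\le c_i$, and $\zeta_i^\epsilon\to z_i$ as $\epsilon\to0$. In particular,
$$\dot x_i\log\zeta_i^\epsilon\le(R^Tz)_i\log c_i+z_i\log(|\mathcal E|/z_i),$$
which is bounded from above uniformly in $t$ and $\epsilon$.

Moreover, $\Phi(x^\epsilon)\to\Phi(x)$. Indeed, $\Phi(x^\epsilon)\le\Phi(x)+\epsilon\sum_i\log c_i$, and $\Phi$ is lower semicontinuous, being the supremum of $H(\cdot,\nu)$ over interior points $\nu$ of $\mathcal U$. The reverse Fatou lemma now gives (8). ∎

*Proof of Lemma 3.* Call the indices of $Q$ *types*. Let $\mathcal K$ be the set of nonnegative vectors dominated by a point of the convex hull of $\{v(t)\mid t\in[0,T]\}\cup\{\hat w/T_0\}$. This set is compact and convex and contains a positive vector. For $y>0$, let $\pi_{\mathcal K}(y)$ be the unique maximizer of $\sum_iy_i\log v_i$ over $v\in\mathcal K$.

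Conditions (12) are the first-order conditions for $v(t)=\pi_{\mathcal K}(y(t))$. The proof of (7), without the overhead terms, shows that $\pi_{\mathcal K}$ is locally Lipschitz.

Let $\bar c$ bound all coordinates on $\mathcal K$, and let $M$ be a large integer. Give each of two nodes $M$ incoming cells of every type, all leaving the other node and all of capacity $\bar c/M$. A cell of type $i$ starts with volume $y_i(0)/M$. It sends the fraction $Q_{ij}/M$ of its outflow to each type-$j$ cell entering the other node. The trip length is at most $D$, and $w(0)$ equals $\hat w_i/M$ on cells of type $i$.

Declare a nonempty set of cells at a node to be a phase if its vector of total capacities by type lies in $\mathcal K$. For large $M$, each single cell is a phase. Let $\mathcal K_M$ be the convex hull of the points of $\mathcal K$ whose coordinates are multiples of $\bar c/M$. With total time fraction at most $s$, the service totals by type available at a node form the set $s\mathcal K_M$. Averaging over permutations shows that each such vector can be split equally among the cells of each type.

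If $(\bar c/M)\mathbf 1\in\epsilon\mathcal K$, rounding the coordinates of a point of $(1-\epsilon)\mathcal K$ up or down to multiples of $\bar c/M$ keeps it in $\mathcal K$. Hence $(1-\epsilon)\mathcal K\subseteq\mathcal K_M\subseteq\mathcal K$. In particular, $T^*\le2T_0$ for large $M$.

By Lemma 1, the closed loop is a locally Lipschitz differential equation on the open orthant. A measurable control can be selected there because $\omega$ has closed graph. By uniqueness, all cells of one type hold equal volumes for as long as the state is positive. The totals by type at either node then obey
$$\dot{\tilde y}=-\frac{|\tilde y|}{|\tilde y|+\xi}\,(I-Q^T)\,\pi_{\mathcal K_M}(\tilde y),\qquad\tilde y(0)=y(0).$$
By compactness and uniqueness of the maximizer, $\pi_{\mathcal K_M}\to\pi_{\mathcal K}$ uniformly on compact subsets of the open orthant. Gronwall's inequality gives $\tilde y\to y$ uniformly on $[0,T]$ as $M\to\infty$ and $\xi\to0$. For a fixed large $M$ and all small $\xi$, the state thus stays positive on $[0,T]$, and $|x(T)|=2|\tilde y(T)|\ge|y(T)|$. ∎

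*Proof of Lemma 4.* We have $|\phi^{(j)}|=O(\phi^{1-j/16})$ for $j\le3$. Hence $|f^{(j)}|=O(m^{-3j/4}f)$. In particular, $f$ varies by a bounded factor on unit intervals, and so $|\bar\varphi^{(j)}|=O(m^{-3j/4}f)$. The quotient rule and Taylor's formula give
$$p^{(j)}=O(m^{-3j/4})\quad(0\le j\le3),\qquad p=1-\frac{m^{-5}}f-\frac{\varphi'}{2f}+O(m^{-3/2}).\tag{17}$$
Thus $p\le1+O(m^{-3/4})$ everywhere, while $p=m^{-3}$ outside $(0,m+1)$. For compactly supported $h\in C^2$ we use the quadrature bounds
$$\Big|\sum_{i\le n}h(i-s)-\int_{-\infty}^{n-s}h\Big|\le\int|h'|,\qquad\Big|\sum_{i\in\mathbb Z}h(i-s)-\int h\Big|\le\int|h''|.\tag{18}$$
Up to a term $O(m^{-2})$ that does not depend on $s'$, $K_n(s,s')$ equals
$$\sum_{i\le n}p(i-s)\,\varphi(i-s').\tag{19}$$

(a) The sum (19) has at most $m$ nonzero terms, and $\varphi^{(j)}=O(m^{-1-j})$. Together with the bounds on $p$, this gives all the claims except the one on $\kappa_n'$. Let $h=p\varphi'$, which is supported in $[0,m]$ and has $h^{(j)}=O(m^{-2-3j/4})$. Then $\kappa_n(s)=-\sum_{i\le n}h(i-s)$. Applying (18) to $h'$ gives $\kappa_n'=h(n-s)+O(m^{-5/2})=O(m^{-2})$.

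(b) Let $d=s'-s$. The terms of (19) with $i-s\notin(0,m+1)$ total $O(m^{-3})$. If $|d|\ge2m$, all other terms vanish. In general they total at most
$$\int_0^1\phi(a-d/m)\,da+O(m^{-3/4}).$$
This integral falls short of $1$ by at least a constant times $\min(1,|d|/m)^{18}$, which proves (b).

(c) The estimate on $N_n$ follows from $\int\varphi=1$. The sum (19) now extends over all integers, so $\kappa_n$ agrees with a $1$-periodic function of mean $\kappa:=-\int h$. Applying the second bound in (18) to $h'$ gives $\kappa_n'=O(m^{-13/4})$. Therefore $\kappa_n=\kappa+O(m^{-13/4})$. By (17) and $\int\varphi'=\int\varphi'/f=0$,
$$\kappa=\frac1{2m^2}\int_0^1\frac{\phi'^2}{\phi+m^{-4}}+O(m^{-5/2})\asymp m^{-2}.$$
By (a), $\partial_2K_n=\kappa_n+O(|d|m^{-2})=o(m^{-1})$.

Finally, (17), (18), and $\int\varphi''=0$ give
$$\partial_2^2K_n=-\int\frac{m^{-5}}{f(a)}\varphi''(a-d)\,da-\frac12\int\frac{\varphi'(a)}{f(a)}\varphi''(a-d)\,da+O(m^{-7/2}).$$
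The function $\phi''$ is negative only within a compact subinterval of $(0,1)$, and $d=o(m)$. So $f(a)\asymp m^{-1}$ wherever $\varphi''(a-d)<0$, and the first term is at most $O(m^{-6})$.

Since $f$ is unimodal, $\int|\varphi'|/f=O(\log m)$. Replacing $d$ by $0$ in the second term therefore costs $O(|d|m^{-4}\log m)=o(m^{-3})$. By dominated convergence, two integrations by parts, and the beta integral,
$$m^3\int\frac{\varphi'\varphi''}f\longrightarrow\int_0^1\phi''\,(\log\phi)'=\int_0^1\phi(a)\Big(\frac{32}{a^3}-\frac{34}{(1-a)^3}\Big)da=2\cdot32\cdot33\cdot34\,\Big(\frac1{210}-\frac1{240}\Big)>0 .$$
This proves the last inequality in (c). ∎

*Proof of Lemma 5.* Let $z_{\rm out}=\sum_{j\notin\mathcal W(t)}z_j$. While cell $j$ is ahead of the window, its cumulative outflow equals the volume beyond it, which is at most $m^{-5}$. Once it is behind the window, its remaining outflow is at most the volume in cells $0,\dots,j$, which is again at most $m^{-5}$. Hence
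$$\int_0^{t^*}z_{\rm out}\,dt\le2(n+1)m^{-5}\le\eta .$$

Fix $0\le h<B$ and consider times $t=8mh+\theta\le t^*$ with $0\le\theta\le8m$. All window cells of parity $h$ enter node $h$. Those of the other parity also enter a single node, unless $3.5m\le\theta\le4.5m$. Let $Y$ be the total volume of that other parity, so that
$$\dot Y=\sum_{j\equiv h}z_j-\sum_{j\not\equiv h}z_j .$$
The window cells of parity $h$ have total outflow at most their largest capacity. The other window cells have total outflow at least their smallest capacity times $(Y-m^{-5})/(Y+\xi)$. This factor is at least $1-\eta/4$ when $Y\ge\eta$.

Thus, whenever $Y\ge\eta$,
$$\dot Y\le\tfrac54\eta+z_{\rm out}.$$
The clipped version of $Y$, which is $A$ or $1-A$, therefore has upward variation at most $11$ on this interval. Its total variation there is at most $23$. Summing over $h$ gives $V(t^*)\le23B$.

For $m/2\le\theta\le7m$ the window lies inside section $h$. Whenever $Y\ge\eta$ in this range,
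$$\dot Y\le1-(1+\eta)(1-\eta/4)+z_{\rm out}\le-\eta/2+z_{\rm out}.$$
Hence $Y\le\eta$ at some $\theta\in[m/2,3.5m]$, and $Y\le2\eta$ for $3.5m\le\theta\le4.5m$, as far as these times do not exceed $t^*$. So when the window cells of one parity enter two nodes, both $p_j$ and $a_j$ lie in $[0,3\eta]$ for those cells.

In every other case, $X_{k(j)}$ is within $m^{-5}$ of the total volume of the parity of $j$. Then $|p_j-a_j|\le2\eta+2m^{-5}\le3\eta$. ∎
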